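\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\skal}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{How Far Must the Camera Move?\\ Exact Convex Relaxations for Non-Rigid Structure from Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a deforming shape of low rank from orthographic images with known cameras. The measurement operator annihilates matrices of rank one, so guarantees based on a restricted isometry property (RIP) say nothing about the widely used nuclear norm relaxation.

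For scenes whose deformation is uncorrelated with the camera motion, we show that exactness is decided by a single number that does not depend on the rank. For an isotropic object, viewing directions spread over a spherical cap need an angular radius of $\arccos(6/7)\approx31.0^\circ$, and a turntable needs to turn by about $96.8^\circ$. For smaller caps the relaxation returns a bas-relief, whose depth we compute, even from noise-free data. We then show that the threshold can be removed without giving up convexity. If shapes are measured in a $3\times3$ metric adapted to the cameras, the nuclear norm is exact and stable for every camera motion, with a number of frames and points linear in the rank.
\end{abstract}

\section{Introduction}

Low rank models are a standard way of making non-rigid structure from motion well posed. An object with $m$ tracked points has a shape $S_i\in\R^{3\times m}$ in frame $i=1,\dots,F$. An orthographic camera records $M_i=R_iS_i$, where $R_i$ is $2\times3$ with orthonormal rows. Let $X=[X_1\ X_2\ X_3]$ be the $F\times3m$ matrix in which row $i$ of $X_a$ is row $a$ of $S_i$, and let $\A X$ be the $2F\times m$ stack of the images. (Our $X$ is the $X^\#$ of \cite{dai,ocb}.) The shape basis model \cite{bregler} says that $X$ has low rank $r$. Once the cameras are known, Dai, Li and He \cite{dai} recover the shapes from
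\begin{equation}\label{eq:bp}
\min_X\|X\|_*\quad\text{subject to}\quad\A X=M
\end{equation}
or from its penalized form
\begin{equation}\label{eq:pen}
\min_X\mu\|X\|_*+\|\A X-M\|_F^2,\qquad\mu>0.
\end{equation}
Olsson, Carlsson and Bylow \cite{ocb} compare \eqref{eq:pen} with the non-convex relaxation
\begin{equation}\label{eq:ocb}
\min_X\reg_r(X)+\|\A X-M\|_F^2,\qquad
\reg_r(X)=\max_Z\sum_{i>r}\sigma_i(Z)^2-\|X-Z\|_F^2,
\end{equation}
which is designed to avoid the shrinking that the nuclear norm causes when it suppresses noise. They point out that moving the points of one frame along their viewing rays is a rank one perturbation in the null space of $\A$. Hence no RIP holds. They also observe that the bias of the nuclear norm acts as a prior in this null space.

Such a prior remains active when there is no noise at all. We therefore ask for which camera motions it selects the true scene, what it selects otherwise, and whether a non-convex penalty is needed to repair it.

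Existing theory does not answer these questions. The guarantees in \cite{recht,cai,cgo,mcrae} require a lower isometry bound on low rank matrices. Those for matrix completion \cite{candes,gross} require independent sampling, whereas here all points of a frame lose the same coordinate. The closest earlier work that we know of is by Valmadre et al.\ \cite{valmadre15}, who showed that the closed form pseudo-inverse solution of \cite{dai} is always planar. That result does not concern \eqref{eq:bp}. The importance of camera motion has been analyzed for linear trajectory priors \cite{park,valmadre12}. For \eqref{eq:pen} the usual remedy against bias is to put smaller weights on the leading singular values \cite{kumar,iglesias}, which makes the problem non-convex. We are not aware of any earlier exact recovery theorem for \eqref{eq:bp}.

\subsection{Main Results and Contributions}

We describe the camera motion by the distribution $\nu$ of the viewing directions, and the object by the covariance $\Sigma$ of its points. A number $\eta$, defined in \eqref{eq:eta}, measures how far a scene is from having deformation modes that are uncorrelated with the cameras and with each other. It vanishes for rigid scenes. For random scenes it is small once $F$ and $m$ exceed a constant multiple of $r$, whatever the singular values are.

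Theorem~\ref{thm:main} shows that for small $\eta$ the outcome is decided by a number $\kappa(\nu,\Sigma)$, the value of a convex problem for $3\times3$ matrix functions. If $\kappa<1$ then \eqref{eq:bp} is exact and \eqref{eq:pen} is stable under noise. If $\kappa>1$ then both have a relative error bounded away from zero on noise-free data, for every $\mu$. In Section~\ref{sec:angles} we locate the transition exactly. For $\Sigma=I/3$ the result is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Viewing directions uniform on & Threshold & Value\\
\hline
a cap of angular radius $\theta$ & $\cos\theta=6/7$ & $\theta\approx31.0^\circ$\\
an arc $[-\theta,\theta]$ of a great circle & $\tan\theta=4\theta/3$ & $2\theta\approx96.8^\circ$\\
\hline
\end{tabular}
\end{center}
For a smaller cap, Corollary~\ref{cor:cap} identifies the solution of \eqref{eq:bp} as $\eta\to0$. It is the true scene with all depths multiplied by $2\sqrt{(1-\cos\theta)/(3\cos\theta-2)}$. At $\theta=10^\circ$ three quarters of the depth is lost. The data are not ambiguous here, since the true scene is the unique global minimizer of \eqref{eq:ocb} for every motion (Corollary~\ref{cor:ocb}).

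Theorem~\ref{thm:metric} shows that a convex method also works for every motion. It suffices to multiply all shapes by one $3\times3$ matrix $L$ before taking the nuclear norm. For an isotropic object $L$ is proportional to $(\sum_iR_i^TR_i)^{1/2}$.

Two ideas are borrowed. We prove exactness with an approximate dual certificate, as in \cite{gross}. Adapting the nuclear norm to the sampling is known from matrix completion, where rows and columns are weighted by their sampling frequencies \cite{srebro,negahban}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\skal{X,Y}=\tr(X^TY)$. The viewing direction $n_i$ is a unit vector with $R_in_i=0$. We set $P_n=I-nn^T$, so that $R_i^TR_i=P_{n_i}$. For a function $f$ on the unit sphere, $D_f=\diag(f(n_1),\dots,f(n_F))$.

A \emph{field} is a map $G$ from the sphere to $\R^{3\times3}$. If $X$ has shapes $S_i$, then $G\cdot X$ is the matrix with shapes $G(n_i)S_i$, that is, $(G\cdot X)_a=\sum_bD_{G_{ab}}X_b$. For bounded $G$ this operation is bounded in the nuclear norm, uniformly in the dimensions. Note that $\A^*\A X=P\cdot X$ and $\|\A X\|_F=\|P\cdot X\|_F$.

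The true scene has rank $r$ and compact SVD $X_0=U\Lambda V^T$. The $m\times r$ blocks of $V$ are $V_1,V_2,V_3$. We put $\Delta_\perp=(I-UU^T)\Delta(I-VV^T)$.

\section{Optimality Conditions}

Throughout, $\nu$ is a probability measure on the sphere that is not concentrated on a pair $\{\pm n\}$. The symbols $\E$ and $\Var$ refer to $n\sim\nu$. The matrix $\Sigma$ is positive definite with trace one, and $\Omega$ is a $3\times3$ matrix with $\Omega\Omega^T=\Sigma$. Thus $\Omega$ and $\E P_n$ are invertible and $\|\Omega\|_F=1$.

\subsection{Uncorrelated Scenes}

We define
\begin{equation}\label{eq:eta}
\eta=\sup_f\|U^TD_fU-(\E f)I\|+\max_{a,b}\|V_a^TV_b-\Sigma_{ab}I\|,
\end{equation}
where $f$ ranges over the $1$-Lipschitz functions with $|f|\le1$. For given cameras, $\eta$ depends only on the column and row spaces of $X_0$. A non-planar rigid scene $S_i=S$ has $\eta=0$ if $\nu$ is the empirical distribution of the $n_i$ and $\Sigma=SS^T/\|S\|_F^2$. The next lemma covers deforming scenes with Gaussian factors, like the synthetic matrices of \cite{ocb}.

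\begin{lemma}\label{lem:random}
Assume that the empirical distribution of the $n_i$ tends weakly to $\nu$ as $F\to\infty$. Let $X_0=CKB$, where $C\in\R^{F\times r}$ has independent $\mathcal N(0,1)$ entries, the $rm$ points of the basis shapes $B=[B_1\ B_2\ B_3]$ are independent $\mathcal N(0,\Sigma)$ vectors, and $K$ is any invertible matrix. For every $\epsilon>0$ there is $c>0$ such that $\eta\le\epsilon$ with probability at least $1-e^{-cF}-e^{-cm}$ whenever $1\le r\le c\min(F,m)$.
\end{lemma}

\begin{proof}
For unit vectors $u,u'$ and $|f|\le1$, both $u^TC^TD_fCu'$ and $u^TB_aB_b^Tu'$ are sums of independent sub-exponential variables. Fix $0<\delta<1$. By Bernstein's inequality and a union bound over $1/4$-nets \cite{vershynin}, the estimates
\[
\|C^TD_fC-(\tr D_f)I\|\le\delta F,\qquad\|B_aB_b^T-m\Sigma_{ab}I\|\le\delta m
\]
fail with probability at most $2\cdot9^{2r}e^{-c'\delta^2F}$ and $2\cdot9^{2r}e^{-c'\delta^2m}$ respectively, where $c'>0$ is absolute. Apply the first to a finite $\delta$-net of the test functions in the supremum norm, including $f=1$. For large $F$ we have $|F^{-1}\tr D_f-\E f|\le\delta$ on this net. Up to orthogonal factors, $U=C(C^TC)^{-1/2}$ and $V=B^T(BB^T)^{-1/2}$. Hence $\eta=O(\delta)$. Choose first $\delta$ and then $c$ small.
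\end{proof}

From now on all arguments are deterministic. We write $o(1)$ for scalars or matrices whose norm tends to zero with $\eta$, and $\lesssim$ for inequality up to a constant. Both may depend on $\nu$, $\Sigma$ and the fields under discussion, but never on $F$, $m$, $r$ or $\Lambda$.

Call a function or field \emph{regular} if it is bounded and continuous at $\nu$-almost every point. A regular $f$ lies between two Lipschitz functions whose means are arbitrarily close. Since $U^TD_fU$ is monotone in $f$, we get
\begin{equation}\label{eq:U}
U^TD_fU=(\E f)I+o(1).
\end{equation}
For $A\in\R^{3\times3}$ let $V[A]=(A\Omega^{-1}\otimes I_m)V$. Then $V[\Omega]=V$, and \eqref{eq:eta} gives
\begin{equation}\label{eq:V}
V[A]^TV[A']=\skal{A,A'}I+o(1).
\end{equation}

\subsection{Reduction to $3\times3$ Matrices}

We identify a field $G\in L^2(\nu)$ with the operator $A\mapsto\skal{G,A}$ from $\R^{3\times3}$ to $L^2(\nu)$. Its Gram operator is $\Gamma(G)A=\E[\skal{G,A}G]$. Its operator norm and nuclear norm are
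\[
|G|_\infty=\lambda_{\max}(\Gamma(G))^{1/2},\qquad|G|_1=\tr\big(\Gamma(G)^{1/2}\big).
\]
These are dual under the pairing $\E\skal{G,H}$, and both are equivalent to the $L^2$ norm. From fields we build dual and primal matrices
\[
Y_G=(G\Omega^{-1})\cdot(UV^T),\qquad X_H=(H\Omega^{-1})\cdot X_0.
\]
If $n^TG(n)=0$ for all $n$ then $P\cdot Y_G=Y_G$. If $H(n)=\Omega+nh(n)^T$ then $\A X_H=\A X_0$.

\begin{lemma}\label{lem:lift}
For regular fields $G$ and $H$ we have
\begin{gather*}
\|Y_G\|=|G|_\infty+o(1),\qquad U^TY_G=V[\E G]^T+o(1),\qquad Y_GV=D_{\skal{G,\Omega}}U+o(1),\\
\|X_H\|_*=(|H|_1+o(1))\|X_0\|_*,\qquad\skal{Y_G,X_H}=(\E\skal{G,H}+o(1))\|X_0\|_*.
\end{gather*}
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_9$ be an orthonormal basis of $\R^{3\times3}$, and let $g_j=\skal{G,E_j}$ and $h_j=\skal{H,E_j}$. Put $\mathbf U_G=[D_{g_1}U\ \cdots\ D_{g_9}U]$ and $\mathbf V=[V[E_1]\ \cdots\ V[E_9]]$. Then $Y_G=\mathbf U_G\mathbf V^T$ and $X_H=\mathbf U_H(I_9\otimes\Lambda)\mathbf V^T$. By \eqref{eq:U} and \eqref{eq:V},
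\begin{equation}\label{eq:gram}
\mathbf V^T\mathbf V=I+o(1),\qquad\mathbf U_G^T\mathbf U_H=(\E g_jh_k)_{j,k}\otimes I_r+o(1).
\end{equation}
The formulas for $U^TY_G$, $Y_GV$ and $\skal{Y_G,X_H}$ follow by multiplying out. The non-zero singular values of $Y_G$ and $X_H$ do not change if the outer factors are replaced by the square roots of their Gram matrices. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ \cite[Ch.~X]{bhatia}. These roots are therefore $\Gamma(G)^{1/2}\otimes I_r$, $\Gamma(H)^{1/2}\otimes I_r$ and $I$, up to $o(1)$. This gives the two norms.
\end{proof}

We call a field $G\in L^2(\nu)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
n^TG(n)=0\ \text{ and }\ \skal{G(n),\Omega}=1\ \text{ for $\nu$-almost all $n$},\qquad\E G=\Omega.
\end{equation}
The quantity that decides exactness is
\begin{equation}\label{eq:kappa}
\kappa(\nu,\Sigma)=\inf_{G\text{ admissible}}|G-\Omega|_\infty^2
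=\inf_{G\text{ admissible}}\ \max_{\|A\|_F=1}\Var\skal{G,A}.
\end{equation}
It does not depend on the choice of $\Omega$, since $G$ and $\Omega$ can be multiplied from the right by the same orthogonal matrix.

Let $G_0(n)=P_n\Omega/\|P_n\Omega\|_F^2$. The map $\Pi_nA=P_nA-\skal{A,P_n\Omega}G_0(n)$ is the orthogonal projection onto $\{A:n^TA=0,\ \skal{A,\Omega}=0\}$, and it is continuous in $n$.

\begin{lemma}\label{lem:two}
If $P_nA$ is a multiple of $P_n\Omega$ for $\nu$-almost all $n$, then $A$ is a multiple of $\Omega$. The operator $\bar\Pi=\E\Pi_n$ is invertible on $\Omega^\perp$. Admissible fields exist, and each is an $L^2$ limit of continuous admissible fields that satisfy \eqref{eq:adm} on the whole sphere.
\end{lemma}

\begin{proof}
We have $A=\lambda\Omega+nh^T=\lambda'\Omega+n'h'^T$ for two non-parallel directions $n,n'$. Since $\Omega$ has rank three, $\lambda=\lambda'$. Then $nh^T=n'h'^T$ forces $h=0$. The second claim follows from $\skal{A,\bar\Pi A}=\E\|\Pi_nA\|_F^2$. For the third, consider the map
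\[
H\mapsto G_0+\Pi_n\big(H+\bar\Pi^{-1}(\Omega-\E G_0-\E[\Pi_nH])\big).
\]
It is continuous on $L^2$, it fixes admissible fields, and it sends continuous fields to continuous fields that satisfy \eqref{eq:adm} everywhere. Continuous fields are dense in $L^2$.
\end{proof}

\begin{lemma}\label{lem:dual}
We have $\kappa>1$ if and only if $|\Omega+nh^T|_1<1$ for some $h\in L^2(\nu;\R^3)$.
\end{lemma}

\begin{proof}
For admissible $G$ we have $\Gamma(G)=\Gamma(\Omega)+\Gamma(G-\Omega)$, and the two terms have orthogonal ranges. Hence $|G|_\infty=\max(1,|G-\Omega|_\infty)$. Moreover,
\[
1=\E\skal{G,\Omega+nh^T}\le|G|_\infty|\Omega+nh^T|_1.
\]
So no such $h$ exists if $\kappa\le1$.

Conversely, suppose that no such $h$ exists. Then $\Omega$ has distance $|\Omega|_1=1$ from the subspace $\{nh^T\}$. The Hahn--Banach theorem gives a field $G$ with $|G|_\infty=1$, $\E\skal{G,\Omega}=1$ and $n^TG=0$ almost everywhere. From $\E\skal{G,\Omega}^2\le1$ we get $\skal{G,\Omega}=1$ almost everywhere. From $\|\E G\|_F\le|G|_\infty=1$ we get $\E G=\Omega$. Thus $G$ is admissible and $\kappa\le1$.
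\end{proof}

\subsection{A Growth Estimate}

The following estimate takes the place of the RIP. It holds for every camera motion.

\begin{lemma}\label{lem:growth}
If $\eta$ is small enough, then every $\Delta\in\R^{F\times3m}$ satisfies
\[
\|\Delta\|_*\lesssim\|\Delta_\perp\|_*+\sqrt r\,\|\A\Delta\|_F.
\]
\end{lemma}

\begin{proof}
In this proof $Z\approx Z'$ means that
\[
\|Z-Z'\|_*\lesssim\|\Delta_\perp\|_*+\sqrt r\,\|\A\Delta\|_F+o(1)\|\Delta\|_*.
\]
It suffices to show $\Delta\approx0$, since the last term can then be absorbed. Take an orthonormal basis with $E_1=\Omega$, and put $K_j=U^T\Delta V[E_j]$. For $j\ge2$ we have $V^TV[E_j]=o(1)$, and so
\begin{equation}\label{eq:Kj}
\Delta V[E_j]-UK_j=\Delta_\perp V[E_j]+(I-UU^T)\Delta VV^TV[E_j]\approx0.
\end{equation}

Let $G$ be a continuous field with $n^TG(n)=0$ for all $n$, and let $g_j=\skal{G,E_j}$. We claim that
\begin{equation}\label{eq:test}
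\sum_{j=1}^9D_{g_j}\Delta V[E_j]\approx0.
\end{equation}
Row $i$ of this sum is row $i$ of $\Delta V[G(n_i)]$. The columns of $V[G(n_i)]$ are shapes whose points are orthogonal to $n_i$, so the sum is unchanged if $\Delta$ is replaced by $P\cdot\Delta$. Its Frobenius norm is therefore $\lesssim\|\A\Delta\|_F$. Since it has $r$ columns, \eqref{eq:test} follows.

First take $G=\Pi_n\bar\Pi^{-1}E_k$ with $k\ge2$. Then $g_1=0$ and $\E g_j=\delta_{jk}$. Multiplying \eqref{eq:test} by $U^T$ and using \eqref{eq:Kj} and \eqref{eq:U} gives $K_k\approx0$. Hence $\Delta V[E_k]\approx0$ for all $k\ge2$.

Next take $G=G_0$, for which $g_1=1$. Now \eqref{eq:test} gives $\Delta V\approx0$. It follows that $\Delta\approx UK$, where $K=U^T\Delta$.

Finally, $U^T(P\cdot\Delta)$ has $r$ rows and Frobenius norm at most $\|\A\Delta\|_F$. Together with \eqref{eq:U} this gives
\[
0\approx U^T(P\cdot\Delta)\approx U^T(P\cdot(UK))\approx K(\E P_n\otimes I_m).
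\]
Since $\E P_n$ is invertible, $K\approx0$ and thus $\Delta\approx0$.
\end{proof}

As a first consequence, the fixed-rank relaxation needs no minimal amount of motion.

\begin{corollary}\label{cor:ocb}
If $\eta$ is small enough and $M=\A X_0$, then $X_0$ is the unique global minimizer of \eqref{eq:ocb}.
\end{corollary}

\begin{proof}
The function $\reg_r$ is non-negative and vanishes exactly on matrices of rank at most $r$. So a minimizer has the form $X=U'B'$, with $U'\in\R^{F\times r}$ and $\A X=M$. Let $\Psi(U')$ be the $2F\times3r$ matrix with block rows $R_i\otimes u_i'$, where $u_i'$ is row $i$ of $U'$. Then $\A(U'B')$ is $\Psi(U')$ times the vertical stack of $B_1',B_2',B_3'$.

We have $\Psi(U)^T\Psi(U)=\E P_n\otimes I_r+o(1)$ and $(V_a^TV_b)_{a,b}=\Sigma\otimes I_r+o(1)$. Hence $M$ has rank $3r$, and $\Psi(U')$ and $\Psi(U)$ have the same range. In particular $\A(U'V^T)=\A(UB'')$ for some $B''$. Lemma~\ref{lem:growth} applied to $U'V^T-UB''$ gives $U'=UB''V$. Thus $(X-X_0)_\perp=0$, and a second application gives $X=X_0$.
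\end{proof}

\subsection{Exactness of the Nuclear Norm}

We can now prove the two main theorems.

\begin{theorem}\label{thm:main}
There are constants $\eta_0,c_0>0$, depending only on $\nu$ and $\Sigma$, such that the following holds when $\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] Let $\kappa<1$. If $M=\A X_0$, then $X_0$ is the unique solution of \eqref{eq:bp}. If $M=\A X_0+\Xi$ and $\|\A^*\Xi\|\le c_0\mu$, then every solution of \eqref{eq:pen} satisfies $\|X-X_0\|_*\le r\mu/c_0$.
\item[(b)] Let $\kappa>1$ and $M=\A X_0$. Then every solution of \eqref{eq:bp}, and of \eqref{eq:pen} for any $\mu>0$, satisfies $\|X-X_0\|_*\ge c_0\|X_0\|_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:two} there are $\gamma>0$ and a continuous field $G$, satisfying \eqref{eq:adm} everywhere, with $|G-\Omega|_\infty<1-\gamma$. Let $W=Y_G-UV^T=Y_{G-\Omega}$. For small $\eta$, Lemma~\ref{lem:lift} gives $\|W\|\le1-\gamma$, $U^TW=o(1)$ and $WV=o(1)$. Hence, for every $\Delta$,
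\[
|\skal{W,\Delta}|\le(1-\gamma)\|\Delta_\perp\|_*+o(1)\|\Delta\|_*.
\]
The matrix $Y_G=P\cdot Y_G$ has bounded norm and rank at most $9r$, so $|\skal{Y_G,\Delta}|\lesssim\sqrt r\,\|\A\Delta\|_F$. We insert these bounds into the subgradient inequality
\[
\|X_0+\Delta\|_*-\|X_0\|_*\ge\skal{UV^T,\Delta}+\|\Delta_\perp\|_*
\]
and apply Lemma~\ref{lem:growth}. For small $\eta$ we obtain constants $c_1,c_2>0$ with
\begin{equation}\label{eq:sharp}
\|X_0+\Delta\|_*-\|X_0\|_*\ge c_1\|\Delta\|_*-c_2\sqrt r\,\|\A\Delta\|_F.
\end{equation}
This proves uniqueness in \eqref{eq:bp}.

Let $X_0+\Delta$ solve \eqref{eq:pen} and put $a=\|\A\Delta\|_F$. Comparing its objective value with that of $X_0$ gives
\[
c_1\mu\|\Delta\|_*-c_2\mu\sqrt r\,a+a^2\le2\|\A^*\Xi\|\,\|\Delta\|_*.
\]
If $\|\A^*\Xi\|\le c_1\mu/4$, then $\frac12c_1\mu\|\Delta\|_*\le c_2\mu\sqrt r\,a-a^2\le\frac14c_2^2\mu^2r$, as required.

(b) By Lemma~\ref{lem:dual} and density, there is a continuous $H=\Omega+nh^T$ with $|H|_1<1$. Then $\A X_H=M$. By Lemma~\ref{lem:lift}, $\|X_H\|_*\le(1-c_0)\|X_0\|_*$ for small $\eta$ and $c_0$. Every solution of either problem has $\|X\|_*\le\|X_H\|_*$, and the triangle inequality finishes the proof.
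\end{proof}

A linear change of coordinates in $\R^3$ preserves the rank of $X$, but it changes $\kappa$. It turns out that one choice always brings $\kappa$ below one. Define the positive definite matrix
\begin{equation}\label{eq:Q}
Q=\E\left[\frac{P_n}{\tr(P_n\Sigma)}\right].
\end{equation}

\begin{theorem}\label{thm:metric}
For every $\nu$ and $\Sigma$ there are $\eta_0,c_0>0$ with the following property. If $\eta\le\eta_0$ and $\|L-Q^{1/2}\|\le\eta_0$, then both conclusions of Theorem~\ref{thm:main}(a) hold when $\|X\|_*$ is replaced by $\|L\cdot X\|_*$ in \eqref{eq:bp} and \eqref{eq:pen}.
\end{theorem}

\begin{proof}
Let $L_0=Q^{1/2}$ and $s(n)=\tr(P_n\Sigma)=\|P_n\Omega\|_F^2$. Let $\nu'$ be the distribution of $n'=L_0n/\|L_0n\|$. Put $\Omega'=L_0\Omega$ and $\Sigma'=L_0\Sigma L_0$, and note that $\tr\Sigma'=\tr(Q\Sigma)=1$. The field
\[
G(n')=L_0^{-1}P_n\Omega/s(n)
\]
satisfies $n'^TG=0$, $\skal{G,\Omega'}=1$ and $\E G=L_0^{-1}Q\Omega=\Omega'$. So it is admissible for $(\nu',\Sigma')$. For $A=L_0B$ with $\|A\|_F=1$, the Cauchy--Schwarz inequality gives
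\[
\E\skal{G,A}^2=\E\frac{\skal{P_n\Omega,P_nB}^2}{s(n)^2}
\le\E\frac{\|P_nB\|_F^2}{s(n)}=\tr(B^TQB)=1.
\]
By Lemma~\ref{lem:two}, equality requires $A=\pm\Omega'$, and then $\skal{G,A}$ is constant. Thus $\Var\skal{G,A}<1$ for every unit $A$. By compactness, $\kappa(\nu',\Sigma')<1$.

Now consider the scene $L\cdot X_0$ with viewing directions $n_i'=Ln_i/\|Ln_i\|$. Let $\A'$ be its measurement operator, and put $\delta=\eta+\|L-L_0\|$. The column space is still that of $U$. A test function composed with $n\mapsto Ln/\|Ln\|$ has a bounded Lipschitz constant, and it changes by $O(\delta)$ if $L$ is replaced by $L_0$. The row space is spanned by $V'=(L\otimes I_m)V$, which satisfies $V_a'^TV_b'=\Sigma'_{ab}I+O(\delta)$ and hence $V'^TV'=I+O(\delta)$. So the quantity \eqref{eq:eta} of the new scene, relative to $(\nu',\Sigma')$, is $O(\delta)$.

For small $\delta$ we may therefore apply \eqref{eq:sharp} to the new scene and the perturbation $L\cdot\Delta$. Since $P_{n_i'}L=P_{n_i'}LP_{n_i}$, we have $\|\A'(L\cdot\Delta)\|_F\le\|L\|\,\|\A\Delta\|_F$. Also $\|\Delta\|_*\lesssim\|L\cdot\Delta\|_*$. With new constants we get
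\[
\|L\cdot(X_0+\Delta)\|_*-\|L\cdot X_0\|_*\ge c_1\|\Delta\|_*-c_2\sqrt r\,\|\A\Delta\|_F.
\]
Both conclusions follow from this as they did from \eqref{eq:sharp}.
\end{proof}

\paragraph{Remark.} The matrix $L$ can be computed from the data when the empirical distribution of the $n_i$ is close to $\nu$. If $\Sigma=I/3$, then $Q=\frac32\E P_n$ and we can take $L=(\frac3{2F}\sum_iR_i^TR_i)^{1/2}$. In this case the field above has $\E\|G\|_F^2=\frac34\tr(Q^{-1}\E P_n)=\frac32$. Hence $\kappa(\nu',\Sigma')\le\frac12$, however small the motion is.

If $\Sigma$ is unknown, \eqref{eq:eta} and \eqref{eq:U} give $\sum_if(n_i)S_iS_i^T=((\E f)\Sigma+o(1))\|X_0\|_F^2$ for the true shapes and any regular $f$. For noise-free images it follows that
\[
\sum_iR_i^TM_iM_i^TR_i=\big(\E[P_n\Sigma P_n]+o(1)\big)\|X_0\|_F^2.
\]
Suppose that the support of $\nu$ contains three pairwise non-parallel directions. Then $\Sigma\mapsto\E[P_n\Sigma P_n]$ is injective on symmetric matrices, because a quadratic form that vanishes on three planes is zero. Solving a $6\times6$ linear system and normalizing the trace thus gives $\Sigma$, and hence $Q$, to the required accuracy when $\eta$ is small enough.

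\section{Critical Angles}\label{sec:angles}

In this section we return to the unweighted problems and locate the transition for specific camera motions. We call the third coordinate \emph{depth}, and we set
\[
N_d=\sqrt{2+d^2},\qquad\Omega_d=\diag(1,1,d)/N_d.
\]
Thus $\Sigma=\Omega_d^2$ describes an object whose depth is $d$ times its width.

\subsection{Motion Around an Axis}

Write $n=(p\sin\phi,\cos\phi)$, where $p=(\cos\psi,\sin\psi)^T$. Let $q=(-\sin\psi,\cos\psi)^T$ and $t=\tan\phi$. We assume that $0<\phi<\pi/2$ almost surely, and that $\psi$ is uniform and independent of $\phi$.

\begin{lemma}\label{lem:axial}
Let $\rho>0$. Let $w=w(\phi)$ have mean one and variance $v<2/\rho^2$, and assume $w/t\in L^2$. Then
\begin{equation}\label{eq:axial}
G=\frac1{N_\rho}\begin{pmatrix}(2-\rho^2(w-1))\,qq^T&-\rho(w/t)\,p\\0&\rho w\end{pmatrix}
\end{equation}
is admissible for $\Omega_\rho$. On the span of $e_1e_3^T$ and $e_2e_3^T$, the operator $\Gamma(G-\Omega_\rho)$ has the eigenvalue $\rho^2\E(w/t)^2/(2N_\rho^2)$. Its other eigenvalues are less than one.
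\end{lemma}

\begin{proof}
The conditions \eqref{eq:adm} follow from $p^Tq=0$, $\E p=0$ and $\E qq^T=I/2$. The Fourier components of $N_\rho(G-\Omega_\rho)$ in $\psi$, of orders $0$, $1$ and $2$, are
\[
(w-1)\diag(-\tfrac{\rho^2}2,-\tfrac{\rho^2}2,\rho),\qquad-\rho(w/t)\,pe_3^T,\qquad(2-\rho^2(w-1))(qq^T-I_2/2),
\]
padded with zeros to size $3\times3$. They are uncorrelated and lie in mutually orthogonal subspaces. The second gives the stated eigenvalue. The first gives $v\rho^2/2<1$. The third gives $(4+\rho^4v)/(4N_\rho^2)<1/2$ twice.
\end{proof}

The next theorem shows that the nuclear norm clips the depth at a level $d_*$ that is set by the cameras.

\begin{theorem}\label{thm:relief}
Let $\Sigma=\Omega_d^2$, and assume that $\nu$ and all $n_i$ lie in a cap $\phi\le\theta<\pi/2$. Put $\tau=\E t^2$, $v=\Var(t^2)/\tau^2$ and
\[
d_*=2\sqrt{\frac{\tau}{1-2\tau}}\qquad(d_*=\infty\text{ if }\tau\ge1/2).
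\]
\begin{enumerate}
\item[(a)] If $d<d_*$ and $vd^2<2$, then $\kappa<1$. If $d>d_*$, then $\kappa>1$.
\item[(b)] Assume $d>d_*$ and $vd_*^2<2$. Let $X_{\rm flat}$ be obtained from $X_0$ by moving each point along its viewing ray until its depth is multiplied by $d_*/d$. Then every solution of \eqref{eq:bp} with $M=\A X_0$ satisfies
\[
\|X-X_{\rm flat}\|_*=o(1)\|X_0\|_*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use \eqref{eq:axial} with $w=t^2/\tau$. The eigenvalue in Lemma~\ref{lem:axial} becomes $\rho^2/(2\tau N_\rho^2)$. It is less than one for $\rho<d_*$ and equal to one for $\rho=d_*$. Taking $\rho=d$ proves the first claim. For the second, let $\rho\le d$ and
\[
H=\Omega_d-\frac{d-\rho}{N_d}\binom{tp}{1}e_3^T
=\frac1{N_d}\begin{pmatrix}I_2&-(d-\rho)tp\\0&\rho\end{pmatrix}.
\]
This field has the form $\Omega_d+nh^T$. The non-zero eigenvalues of $N_d^2\Gamma(H)$ are $N_\rho^2$ and, twice, $(d-\rho)^2\tau/2$. So
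\[
|H|_1=\big(N_\rho+(d-\rho)\sqrt{2\tau}\big)/N_d.
\]
If $d>d_*$ then $d/N_d>\sqrt{2\tau}$, and $|H|_1<1$ for $\rho$ slightly below $d$. Lemma~\ref{lem:dual} gives $\kappa>1$.

(b) Take $\rho=d_*$ in both $G$ and $H$. Choose any $p$ at the pole, and set both fields to zero outside a slightly larger cap. They are then regular, $n^TG=0$ everywhere, and $X_H=X_{\rm flat}$. Since $\rho/N_\rho=\sqrt{2\tau}$,
\[
\E\skal{G,H}=\big(N_\rho+(d-\rho)\rho/N_\rho\big)/N_d=|H|_1.
\]
Let $X$ solve \eqref{eq:bp}. Then $\|X\|_*\le\|X_0\|_*$, and $\skal{Y_G,X}=\skal{Y_G,X_H}$ because $\A X=\A X_H$. Lemma~\ref{lem:lift} therefore gives
\begin{equation}\label{eq:gap}
\|X\|_*\le\|X_H\|_*=\skal{Y_G,X}+o(1)\|X_0\|_*.
\end{equation}

The operator $\Gamma(G)$ is the identity on $\mathcal E=\operatorname{span}(\Omega_\rho,e_1e_3^T,e_2e_3^T)$. On $\mathcal E^\perp$ it is at most $1-\gamma$ for some $\gamma\in(0,1)$. Let $\Theta$ be the orthogonal projection onto the complement of the columns of all $V[A]$, $A\in\mathcal E$. Using \eqref{eq:gram} in an eigenbasis of $\Gamma(G)$ we get
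\[
Y_G^TY_G\preceq(1+o(1))I-\gamma\Theta.
\]
Let $X=\sum_k\sigma_ka_kb_k^T$ be an SVD. The inequality $x\le(1+x^2)/2$ gives
\[
\skal{Y_G,X}\le\sum_k\sigma_k\|Y_Gb_k\|\le(1+o(1))\|X\|_*-\frac\gamma2\sum_k\sigma_k\|\Theta b_k\|^2.
\]
By \eqref{eq:gap} the last sum is $o(1)\|X_0\|_*$. The Cauchy--Schwarz inequality then yields $\|X\Theta\|_*\le\sum_k\sigma_k\|\Theta b_k\|=o(1)\|X_0\|_*$. Moreover $X_H\Theta=0$, because $H$ takes its values in $\mathcal E$.

Put $\Delta=X-X_H$, and let $\approx$ now denote equality up to $o(1)\|X_0\|_*$ in the nuclear norm. We have shown that $\Delta\approx\Delta(I-\Theta)$. The matrices $\tilde V_a=V_a/(\Omega_d)_{aa}$ satisfy $\tilde V_a^T\tilde V_b=\delta_{ab}I+o(1)$. By the definition of $\mathcal E$, there are $K_0,K_1$ with nuclear norms $\lesssim\|X_0\|_*$ such that
\[
\Delta_1\approx K_0\tilde V_1^T+K_1\tilde V_3^T,\qquad\Delta_3\approx\rho K_0\tilde V_3^T.
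\]
Since $\A\Delta=0$, we also have $\Delta_a=D_{tp_a}\Delta_3$ for $a=1,2$. Hence $K_0\approx\Delta_1\tilde V_1=D_{tp_1}\Delta_3\tilde V_1\approx0$. It follows that $\Delta_3\approx0$ and $\Delta\approx0$.
\end{proof}

\begin{corollary}\label{cor:cap}
Let $\Sigma=I/3$, and let $\nu$ be uniform on the cap $\phi\le\theta$, where $0<\theta\le\pi/2$. Then $\kappa<1$ if $\cos\theta<6/7$, and $\kappa>1$ if $\cos\theta>6/7$. In the second case, for cameras in the cap, Theorem~\ref{thm:relief}(b) holds with the depth factor
\[
d_*=2\sqrt{\frac{1-\cos\theta}{3\cos\theta-2}}.
\]
\end{corollary}

\begin{proof}
The variable $x=\cos\phi$ is uniform on $[\cos\theta,1]$, and $t^2=x^{-2}-1$. For $\theta<\pi/2$, integration gives $\tau=1/\cos\theta-1$ and $v=1/(3\cos\theta)$. If $\cos\theta>1/6$ then $v<2$. All claims then follow from Theorem~\ref{thm:relief} with $d=1$, since $d_*=1$ corresponds to $\tau=1/6$.

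If $\cos\theta\le1/6$, use Lemma~\ref{lem:axial} with $\rho=1$. Take $w=2$ where $x\le(1+\cos\theta)/2$, and $w=0$ elsewhere. Then $\Var w=1$. On the support of $w$ we have $x\le7/12$ and so $t>1$. The remaining eigenvalue is therefore $\E(w/t)^2/6<1/3$.
\end{proof}

\subsection{Turntable Motion}

Now let $n=(\sin\phi,0,\cos\phi)$ with $\phi$ uniform on $[-\theta,\theta]$, where $0<\theta\le\pi/2$. Let $\theta_0\approx0.8447$ be the root of $\tan\theta=4\theta/3$ in $(0,\pi/2)$. We only use that $0.84<\theta_0<0.85$.

\begin{theorem}\label{thm:pan}
For $\Sigma=I/3$ we have $\kappa>1$ if $\theta<\theta_0$, and $\kappa<1$ if $\theta>\theta_0$.
\end{theorem}

\begin{proof}
Let $t=\tan\phi$. If $\theta<\theta_0$ then $\tau=\E t^2=\tan\theta/\theta-1<1/3$. For $\rho\le1$, the field $H=(I-(1-\rho)(t,0,1)^Te_3^T)/\sqrt3$ has
\[
|H|_1=\big(N_\rho+(1-\rho)\sqrt\tau\big)/\sqrt3.
\]
This is less than one for $\rho$ slightly below one, so Lemma~\ref{lem:dual} gives $\kappa>1$.

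For $\theta>\theta_0$ we choose even functions $k,w$ of $\phi$ with mean one and use the admissible field
\[
G=\frac1{\sqrt3}\begin{pmatrix}k&0&-w/t\\0&3-k-w&0\\-tk&0&w\end{pmatrix}.
\]
Its diagonal entries are even and its other entries are odd, so the two groups are uncorrelated. It suffices to arrange that
\begin{equation}\label{eq:pan}
\Var k+\Var w+\Var(k+w)<3,\qquad
\begin{pmatrix}\E(w/t)^2&\E kw\\ \E kw&\E(tk)^2\end{pmatrix}\prec3I.
\end{equation}

First let $\theta_0<\theta\le1$. Put $x=\phi/\theta$, $w=3\tan^2(\theta_0x)$ and $T=\tan^2\theta_0=16\theta_0^2/9\in(1.25,1.3)$. The moments $I_j=\E\tan^{2j}(\theta_0x)$ satisfy $I_j+I_{j+1}=4T^j/(6j+3)$. Hence
\[
\E w=1,\qquad v:=\Var w=4(T-1)\in(1,1.2),\qquad\E w^3=\tfrac{36}5T^2-12T+9.
\]
Take $k=1-(w-1)/v$. Then $\E kw=0$, and the sum of variances in \eqref{eq:pan} is $2v+2/v-2<3$. Since $\theta>\theta_0$, we have $t^2>w/3$ for $x\ne0$, and so $\E(w/t)^2<3$. By convexity of the tangent, $t^2\le x^2\tan^21\le w\tan^21/(3\theta_0^2)\le1.2w$. Finally,
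\[
\E wk^2=\frac{\E w^3-(1+v)^2}{v^2}=\frac{T(12-8.8T)}{v^2}<1.3.
\]
Thus $\E(tk)^2<3$, and \eqref{eq:pan} holds.

Next let $1\le\theta\le\pi/2$. Then $\alpha=\E\cos2\phi\in[0,\frac12]$ and $\beta=\E\cos4\phi\in[-\frac14,0]$. Take $w=(1-\cos2\phi)/(1-\alpha)$ and $k=(1+\cos2\phi)/(1+\alpha)$. The sum of variances in \eqref{eq:pan} is
\[
\frac{(1+\beta-2\alpha^2)(1+3\alpha^2)}{(1-\alpha^2)^2}\le1+3\alpha^2<3.
\]
The matrix in \eqref{eq:pan} is positive semidefinite with trace $(1-\beta)(1+\alpha^2)/(1-\alpha^2)^2\le25/9<3$.
\end{proof}

\subsection{Arbitrary Data}

The clipping in Theorem~\ref{thm:relief} can be written $d_*/N_{d_*}=\sqrt{2\tau}$. A bound of the same form holds with no assumption on the scene or on $\eta$.

\begin{theorem}
Assume that all $n_i$ lie within an angle $\theta<\pi/2$ of $e_3$. Let $X$ solve \eqref{eq:bp} or \eqref{eq:pen}, for any $M$ and $\mu$. Then every linear combination $S$ of the shapes of $X$ satisfies
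\[
\|e_3^TS\|\le\sqrt2\tan\theta\,\|S\|_F.
\]
Whenever $0<\sqrt2\tan\theta<1$, the constant cannot be improved.
\end{theorem}

\begin{proof}
By optimality, some subgradient $Y$ of the nuclear norm at $X$ lies in the range of $\A^*$. Thus $Y_3=-D_{tp_1}Y_1-D_{tp_2}Y_2$. Since $\|Y\|\le1$ and $\|[D_{tp_1}\ D_{tp_2}]\|\le\tan\theta$, we get $\|Y_3\|\le\sqrt2\tan\theta$. If $X=\hat U\hat\Lambda\hat V^T$ is a compact SVD, then $\hat V=Y^T\hat U$. Hence $\|\hat V_3\|\le\sqrt2\tan\theta$, which is the claimed bound.

For sharpness take the rigid scene $S=\diag(1,1,d)$ and five equally spaced cameras with $\phi=\theta$, so that $\eta=0$. Lemma~\ref{lem:axial} with $w=1$ remains valid, since its proof only averages trigonometric polynomials of degree at most four. By Theorem~\ref{thm:main}, the scene is recovered whenever $d/N_d<\sqrt2\tan\theta$.
\end{proof}

\section{Conclusions}

In non-rigid structure from motion the shrinking bias of the nuclear norm persists without noise unless the camera moves far enough. For uncorrelated scenes we located this transition, showed that it does not depend on the rank, and computed the flattened solution for small caps. The fixed-rank relaxation of \cite{ocb} has no such threshold, and neither has the convex relaxation in the metric \eqref{eq:Q}.

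The analysis assumes known cameras and no temporal prior. It leaves the borderline $\kappa=1$ undecided, and the constants $\eta_0$ and $c_0$ are not explicit. It also remains open how the thresholds change when the deformation is strongly correlated with the camera motion.

\end{document}
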